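# Causal Structures That No Observational Data Can Single Out

Claude

*Autonomous unpublished manuscript*

## Abstract

The causal structures that can realize an observed distribution form an upward-closed set in the observational partial order, and the principle of minimality selects the lowest of them. We ask whether every causal structure is selected by at least one distribution. Without latent variables the answer is yes, because faithful distributions exist. With latent variables, we show that the answer is no. For every $n\ge 26$ we give twelve causal structures on $n$ visible nodes, each subject to a nontrivial inequality constraint, which between them realize every distribution, whatever the finite cardinalities of the variables. The top class of the partial order is therefore never a minimal explanation. This class contains almost every marginalized DAG consistent with a given nodal ordering, and ruling out all lower classes requires a number of distributions that grows at least linearly with $n$. Even when the nodal ordering is known, there is a directed forest without latent variables that is never the unique minimal explanation of its own data.

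## 1 Introduction

A distribution obtained by passive observation can usually be explained by many causal structures. To compare them, one says that a structure *observationally dominates* another if it can realize every distribution that the other can. Ansanelli, Wolfe and Spekkens [1] studied the resulting partial order in the presence of latent variables. They determined it for three visible nodes, and in large part for four. They also explained its role in causal discovery [1, Sec. 3.4]. All that a distribution reveals is the upward-closed set of structures that realize it, and Pearl's principle of *minimality* [2, Def. 2.3.4] recommends the minimal elements of that set.

Here we ask which upward-closed sets actually occur. In particular, given a structure, is there a distribution that is realized by the structures above it and by no others? Is there at least a distribution for which it is one of the minimal explanations?

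When only conditional independence constraints are involved, both answers are yes. Geiger and Pearl [3] combined distributions that violate different independence relations by taking their direct product. Meek [4] showed that almost every choice of parameters for a discrete DAG model gives a faithful distribution, and Boeken, Forré and Mooij [5] extended such results to wider classes of models, including models with latent variables. These theorems support the use of minimality, since they show that the true structure loses to a simpler one only for exceptional parameters.

None of these theorems covers inequality constraints, and the product construction does not extend to them. The additional values that it gives to a variable can be used by a rival structure to pass on hidden information, as in Ref. [7]. Work on inequality constraints has concentrated on which structures have them [8, 9, 10] and on comparing two structures at a time [1, 6]. To our knowledge, it has not been asked whether several structures can jointly imitate one that none of them dominates.

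We show that they can. **On 26 or more variables, every distribution is realized by one of twelve explicit structures, each of which can be falsified** (Theorem 1). So if the true structure imposes no constraint, as is the case for a complete DAG or a single global confounder, then minimality rejects it for *every* choice of parameters. Theorem 2 is a counterpart for a known nodal ordering. Theorem 3 shows that the structures rejected in this way are the overwhelming majority.

The proof starts from a four-node structure that obeys an inequality constraint, but can generate any distribution if it is allowed to fail half of the time. The other visible variables are given access to its latent variables, and choose their own values so as to select a successful attempt. They must never fail and must not distort their own distribution. We show that this is possible when the four-node structure is placed on a pair of variables that fluctuates little compared with the other pairs.

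Section 2 fixes the definitions and Section 3 states the covering theorems. Sections 4 and 5 give the tools for proving unrealizability and realizability, and Section 6 combines them. Section 7 discusses how widespread the phenomenon is, and Section 8 lists what remains open.

## 2 Preliminaries

### 2.1 Explaining Data with an mDAG

Causal structures with latent variables are represented by *marginalized DAGs*, or mDAGs [6]. An mDAG $\mathfrak G$ consists of a DAG on a finite set $V$ of visible nodes and a simplicial complex on $V$ containing all singletons. Members of the complex are *faces*, and maximal faces are *facets*. We write $\mathrm{pa}(v)$ and $\mathrm{ch}(v)$ for the parents and children of $v$, and $\mathfrak G_S$ for the mDAG induced on $S\subseteq V$. Each node $v$ carries a variable $X_v$ with a finite state space $\mathcal X_v=\{0,1,\dots\}$.

**Definition 1 (Realizability).** A distribution $P$ of $X_V$ is *realizable* by $\mathfrak G$ if there are independent finite-valued variables $\lambda_F$, one for each facet $F$, and functions $f_v$ such that the equations
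$$X_v=f_v\big(X_{\mathrm{pa}(v)},(\lambda_F)_{F\ni v}\big)$$
give $X_V$ the law $P$.

The private error variable of each node has been absorbed into one of its latent parents.

**Definition 2 (Observational dominance).** We write $\mathfrak G\succeq\mathfrak G'$ if, for all cardinalities, every distribution realizable by $\mathfrak G'$ is realizable by $\mathfrak G$. Dominance in both directions is *observational equivalence*, and dominance in only one direction is written $\succ$. An mDAG that realizes all distributions is *saturated*.

### 2.2 Minimal Explanations and Perfect Distributions

**Definition 3 (Minimal, dispensable, perfect).** An mDAG $\mathfrak G$ is a *minimal explanation* of $P$ if it realizes $P$ and no $\mathfrak G'\prec\mathfrak G$ does. It is *dispensable* if it is not a minimal explanation of any distribution. A distribution is *perfect* for $\mathfrak G$ if the mDAGs that realize it are exactly those that dominate $\mathfrak G$.

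There are finitely many mDAGs on $V$. Hence $P$ is perfect for $\mathfrak G$ exactly when $\mathfrak G$ is, up to equivalence, its only minimal explanation. In particular, a dispensable mDAG has no perfect distribution.

As in Ref. [2], these definitions range over all structures on $V$. One can instead fix a nodal ordering, as in Ref. [1], and admit only mDAGs whose edges point forward in it. We will say so when we do this.

## 3 Objectives and Main Results

### 3.1 Special Cases: Latent-confounder-free and 3-node mDAGs

If only latent-confounder-free mDAGs are admitted, each of them has a perfect distribution. Indeed, let $P$ be faithful to a DAG $\mathfrak G$ [4]. Any DAG that realizes $P$ has only d-separations that also hold in $\mathfrak G$, and so dominates $\mathfrak G$.

A single distribution can also violate many inequality constraints at once. To show this we use Finner's inequality [11], which was applied to causal networks in Ref. [12]. It states that if events $E_1,\dots,E_k$ are determined by independent variables, and each variable is used by at most $l$ of the events, then $\Pr(\bigcap_i E_i)\le\prod_i\Pr(E_i)^{1/l}$.

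**Proposition 1 (Rare events).** Let $P_\varepsilon$ give probability $\varepsilon$ to each nonzero binary string of length $n$, and the remaining probability to the zero string. For small enough $\varepsilon>0$, every mDAG $\mathfrak G$ realizing $P_\varepsilon$ has the following property: for each $T\subseteq V$, the parentless nodes of $\mathfrak G_T$ form a face. For $n\le3$, this distribution is perfect for the saturated class.

*Proof.* Suppose that the $k$ parentless nodes of $\mathfrak G_T$ do not form a face, so that $2\le k\le n$. For each such node $v$, let $E_v$ be the event that $f_v$ returns $1$ when its visible parents are set to $0$. This event is incompatible with $X_V=0$, so $\Pr(E_v)\le2^n\varepsilon$. All $k$ events occur when $X_V$ is the indicator string of $T$. No latent variable is used by all of them, so
$$\varepsilon\le(2^n\varepsilon)^{k/(k-1)}.$$
This is false for small $\varepsilon$.

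An unsaturated mDAG on at most three nodes either has two nodes joined by neither an edge nor a face, or is equivalent to the Triangle mDAG [1, Sec. 6]. Mere nonadjacency violates the stated property, and so does the Triangle mDAG. ∎

### 3.2 Covering the Saturated Class

**Definition 4 (The rival structures).** Fix two nodes $c,d\in V$. For two further nodes $a,b$, let $R=V\setminus\{a,b,c,d\}$. The mDAG $\mathfrak H_{ab}$ has the edges $a\to c$ and $b\to d$, together with an edge from every node of $R$ to each of $a,b,c,d$. Its facets are
$$V\setminus\{b\},\qquad V\setminus\{a\},\qquad V\setminus\{c,d\},$$
and we call their latent variables $\alpha$, $\beta$ and $\gamma$, respectively.

With $Z=X_R$, the nodes have access to the following information.

| Node | Visible parents | Latent parents |
|---|---|---|
| each node of $R$ | none | $\alpha,\beta,\gamma$ |
| $a$ | $Z$ | $\alpha,\gamma$ |
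| $b$ | $Z$ | $\beta,\gamma$ |
| $c$ | $Z,X_a$ | $\alpha,\beta$ |
| $d$ | $Z,X_b$ | $\alpha,\beta$ |

**Theorem 1 (The saturated class is dispensable).** Let $\{a_1,b_1\},\dots,\{a_N,b_N\}$ be disjoint pairs in $V\setminus\{c,d\}$, and put $\mathfrak H_j=\mathfrak H_{a_jb_j}$.

1. No $\mathfrak H_j$ is saturated, even when all variables are binary.
2. Every distribution of $X_V$, with any finite cardinalities, is realizable by all but at most eleven of the $\mathfrak H_j$.

Consequently, every saturated mDAG with at least 26 nodes is dispensable.

### 3.3 Restriction to a Fixed Nodal Ordering

The rivals in Theorem 1 are not consistent with one common nodal ordering. However, knowing the ordering does not restore the existence of perfect distributions.

Let $\mathfrak F$ be the latent-confounder-free forest made of twelve disjoint copies of the six-node tree with edges
$$a\to b,\qquad a\to a',\quad a\to a'',\qquad b\to b',\quad b\to b''.$$

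**Theorem 2 (A forest with no perfect distribution).** There are mDAGs $\mathfrak K_1,\dots,\mathfrak K_{12}$, consistent with one nodal ordering that is also consistent with $\mathfrak F$, with the following properties. None of them dominates $\mathfrak F$, and every distribution realizable by $\mathfrak F$ is realizable by at least one of them.

Thus, in the fixed-ordering partial order of Ref. [1], the upward closure of $\mathfrak F$ is not the set of explanations of any distribution.

### 3.4 Significance for Causal Discovery

Theorem 1 exhibits twelve falsifiable hypotheses whose disjunction cannot be falsified. It is exact and has no exceptional distributions, so it applies to empirical frequencies too. On any sample, one of the twelve attains the same maximum likelihood as the saturated model.

One might try to certify a structure by observing it under several choices of parameters, for instance in different populations. No bounded number of populations is enough.

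**Corollary 1 (Several data sets).** If $n\ge22k+4$, then any $k$ distributions on $n$ variables are all realizable by a single unsaturated mDAG.

*Proof.* Take $N=11k+1$ pairs. Each distribution excludes at most eleven of the rivals. ∎

## 4 A Rule for Establishing Unrealizability

The W distribution, which is uniform on $\{100,010,001\}$, cannot be realized in the Triangle scenario [13]. The next lemma is a quantitative form of that result, proved by the same inflation idea.

**Lemma 1 (W inequality, after Ref. [13]).** Let $\alpha,\beta,\gamma$ be independent, and let $I_1(\alpha,\gamma)$, $I_2(\beta,\gamma)$ and $I_3(\alpha,\beta)$ be binary. Suppose that $(I_1,I_2,I_3)$ is the $i$-th unit vector with probability at least $q_i\ge0$, for $i=1,2,3$. Then
$$q_1q_2q_3\le4(1-q_1-q_2-q_3).\tag{1}$$

*Proof.* Take three independent copies $(\alpha_i,\beta_i,\gamma_i)$. With probability at least $q_1q_2q_3$ we have
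$$I_1(\alpha_1,\gamma_1)=I_2(\beta_2,\gamma_2)=I_3(\alpha_3,\beta_3)=1.$$
On this event, suppose that the triples $(\alpha_3,\beta_3,\gamma_1)$, $(\alpha_1,\beta_2,\gamma_1)$ and $(\alpha_3,\beta_2,\gamma_2)$ all produce unit vectors. They force, respectively,
$$I_1(\alpha_3,\gamma_1)=0,\qquad I_2(\beta_2,\gamma_1)=0,\qquad I_3(\alpha_3,\beta_2)=0.$$
Then $(\alpha_3,\beta_2,\gamma_1)$ produces the zero vector. So at least one of these four triples fails to produce a unit vector. Each has the original law, and hence fails with probability at most $1-q_1-q_2-q_3$. ∎

**Proposition 2 (An inequality constraint for $\mathfrak H_{ab}$).** Let $q_1,q_2,q_3$ be the probabilities of the events
$$\begin{aligned}
&\{Z=0,\ X_a=1,\ X_b=0,\ X_c=0,\ X_d=1\},\\
&\{Z=0,\ X_a=0,\ X_b=1,\ X_c=1,\ X_d=0\},\\
&\{Z=0,\ X_a=0,\ X_b=0,\ X_c=0,\ X_d=0\}.
\end{aligned}$$
Every distribution realizable by $\mathfrak H_{ab}$ satisfies (1). In particular, the uniform distribution on these three events is not realizable.

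*Proof.* Define the *default response* of a node to be the value of its function when all its visible parents are set to $0$. Let $I_1$ indicate that the default response of $a$ is nonzero, and let $I_2$ indicate the same for $b$. Let $I_3$ indicate that the default responses of $c$ and $d$ are both zero. These depend on the latent variables as Lemma 1 requires.

On the first event, $a$, $b$ and $d$ all give their default responses, so $(I_1,I_2,I_3)=(1,0,0)$. By symmetry, the second event gives $(0,1,0)$. The third gives $(0,0,1)$. Now apply Lemma 1. ∎

## 5 Rules for Establishing Realizability

Throughout this section, $P$ is a distribution of $X_U$ for a finite set $U$. For a pair of nodes $\{a,b\}\subseteq U$, write $Z=X_{U\setminus\{a,b\}}$. We call a joint value $e=(u,v)$ of $(X_a,X_b)$ an *outcome*, and write the points of the state space as $(z,e)$.

**Definition 5 (Decodable pair).** The pair $\{a,b\}$ is *decodable* for $P$ if one can construct $X_U\sim P$ as a function of independent finite-valued variables $\alpha,\beta,\gamma$, in such a way that almost surely
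$$\begin{aligned}
X_a&=f_a(Z,\alpha,\gamma)=g_a(Z,X_b,\alpha,\beta),\\
X_b&=f_b(Z,\beta,\gamma)=g_b(Z,X_a,\alpha,\beta)
\end{aligned}\tag{2}$$
for some functions $f_a,f_b,g_a,g_b$.

In $\mathfrak H_{ab}$, these equations say that $a$ and $b$ can compute their values, and that $c$ and $d$ can each infer the one value they do not see. Our aim is the following.

**Proposition 3 (Most pairs are decodable).** In any family of disjoint pairs in $U$, at most eleven pairs are not decodable for $P$.

### 5.1 Attempts That Succeed Half of the Time

We first leave out $Z$ and allow (2) to fail.

**Definition 6 (Scheme).** A *scheme* consists of independent finite-valued variables $\alpha,\beta,\gamma$ and four functions. It *offers* the outcome $(u,v)$ when
$$u=f_a(\alpha,\gamma)=g_a(v,\alpha,\beta),\qquad v=f_b(\beta,\gamma)=g_b(u,\alpha,\beta).$$

For each value of $(\alpha,\beta,\gamma)$, a scheme offers at most one outcome.

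Regard the support of a distribution $p$ on outcomes as the edge set of a bipartite graph on $\mathcal X_a\sqcup\mathcal X_b$. The next lemma is an instance of the factorization for antiblocking pairs due to Csiszár, Körner, Lovász, Marton and Simonyi [14]. We include the short proof.

**Lemma 2 (Vertex–matching factorization, after Ref. [14]).** There are a probability distribution $y$ on the vertices and a random matching $M$, which always covers the support of $y$, such that
$$p(e)=\big(y(u)+y(v)\big)\Pr(e\in M)\qquad\text{for every edge }e=(u,v).$$

*Proof.* Let $y$ maximize $\sum_e p(e)\log(y(u)+y(v))$ over probability distributions on the vertices. At the maximum, $y(u)+y(v)>0$ for every edge. Put $q(e)=p(e)/(y(u)+y(v))$.

The derivative of the objective with respect to $y(x)$ is $s(x)=\sum_{e\ni x}q(e)$. By optimality there is a number $\mu$ such that $s(x)\le\mu$ for all $x$, with equality whenever $y(x)>0$. Hence
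$$\mu=\sum_xy(x)s(x)=\sum_ep(e)=1.$$

So $q$ is a nonnegative weighting of the edges of a bipartite graph whose sum at each vertex is at most one. By the Birkhoff–von Neumann theorem, in its substochastic form, $q$ is a convex combination of indicator vectors of matchings. This defines $M$, and a vertex with $s(x)=1$ is covered with probability one. ∎

**Lemma 3 (Basic scheme).** For every distribution $p$ on outcomes, there is a scheme that offers each $e$ with probability at least $p(e)(1+p(e))/2$.

*Proof.* Take $y$, $M$ and $q$ from Lemma 2. Let $\gamma$ be a vertex with law $y$. Let $\alpha$ consist of $M$ and a fair coin, and let $\beta$ be an independent copy $M'$ of $M$.

If $\gamma\in\mathcal X_a$, then $f_a$ returns $\gamma$ and $f_b$ returns its partner in $M'$. If $\gamma\in\mathcal X_b$, then $f_b$ returns $\gamma$ and $f_a$ returns its partner in $M$. Thus $f_a$ does not use $\beta$, and $f_b$ does not use $\alpha$.

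Let $M''$ be $M$ or $M'$, according to the coin. The functions $g_a$ and $g_b$ return the partner in $M''$ of their first argument, or an arbitrary value if there is none.

The edge $e=(u,v)$ is offered when $\gamma=u$ and $e\in M'\cap M''$, and also when $\gamma=v$ and $e\in M\cap M''$. The total probability is
$$\big(y(u)+y(v)\big)\frac{q(e)+q(e)^2}{2}=p(e)\,\frac{1+q(e)}2 .$$
Finally, $q(e)\ge p(e)$ because $y(u)+y(v)\le1$. ∎

For a nearly deterministic distribution we need a success probability close to one. Define the *residual* of a nonnegative measure on a finite set to be its total mass minus the mass of its heaviest point.

**Lemma 4 (Reweighted scheme).** Let $\mu$ be a measure on outcomes with mass $w>0$ and residual $r$. There is a scheme that offers each $e$ with probability at least $\mu(e)/(w+2r)$.

*Proof.* Let $e^*$ be a heaviest outcome, so that $\mu(e^*)=w-r$. Apply Lemma 3 to the distribution
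$$p(e^*)=\frac{w}{w+2r},\qquad p(e)=\frac{2\mu(e)}{w+2r}\quad(e\ne e^*).$$
The claim is immediate for $e\neq e^*$. The outcome $e^*$ is offered with probability at least $w(w+r)/(w+2r)^2$. This is enough, because $w(w+r)\ge(w-r)(w+2r)$. ∎

### 5.2 Selecting a Successful Attempt

We now run one scheme for each value $z$ of $Z$, and let $Z$ select a scheme that makes an offer. Independent schemes could all fail together. To prevent this, we set aside four groups of values of $Z$ and arrange that one group is always certain to succeed.

**Lemma 5 (Exact selection).** Suppose that every measure $P(z,\cdot)$ has residual at most $\rho$. Suppose also that there are four disjoint sets $T_{st}$ of values of $Z$, indexed by $s,t\in\{0,1\}$, and a designated outcome $e_z$ for each $z$ in these sets, such that
$$\sum_{z\in T_{st}}P(z,e_z)\ge\rho,\qquad P(Z\in T_{st})\le\frac18 .\tag{3}$$
Then $\{a,b\}$ is decodable for $P$.

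*Proof.* Split $P$ as
$$P=B+\sum_{s,t}\,(D_{st}+O_{st}).$$
Here $D_{st}$ is the restriction of $P$ to the designated points $(z,e_z)$ with $z\in T_{st}$, and $O_{st}$ is its restriction to the other points with $z\in T_{st}$. The remainder $B$ is the *bulk*. Call the masses of these measures $\delta_{st}$, $\omega_{st}$ and $w$. By (3),
$$\rho\le\delta_{st}\le\tfrac18,\qquad\omega_{st}\le\tfrac18,\qquad w\ge\tfrac12 .$$

*The schemes.* Choose mutually independent schemes, one for each $z$, with variables $(\alpha_z,\beta_z,\gamma_z)$. For $z$ in the bulk, apply Lemma 4 to $P(z,\cdot)$. For $z\in T_{st}$, apply Lemma 3 to the normalization of $O_{st}(z,\cdot)$. If the measure in question is zero, use any scheme.

Let $\sigma$ and $\tau$ be two further independent fair bits, and put
$$\alpha=(\sigma,(\alpha_z)_z),\qquad\beta=(\tau,(\beta_z)_z),\qquad\gamma=(\gamma_z)_z .$$
Modify the scheme of each $z\in T_{st}$ in two ways.

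- Whenever $\sigma=s$, the functions $f_a$, $g_a$ and $g_b$ return the corresponding coordinate of $e_z$. All three have access to $\alpha$.
- Whenever $\tau=t$, the function $f_b$ returns the second coordinate of $e_z$. It has access to $\beta$.

Write $\bar s=1-s$ and $\bar t=1-t$. Given $(\sigma,\tau)=(s,t)$, every $z\in T_{st}$ offers $e_z$ with certainty. The schemes of $T_{\bar s\bar t}$ and of the bulk are unmodified and remain independent.

*The selection.* Condition on $(\sigma,\tau)=(s,t)$, and abbreviate $O=O_{\bar s\bar t}$, $\omega=\omega_{\bar s\bar t}$ and $\delta=\delta_{st}$. We select an offered point $(z,e)$ in three steps, using auxiliary coins. We use repeatedly that the probability of accepting an offer can be lowered to any smaller value by discarding the offer at random.

**Step 1.** If $\omega>0$, draw $z$ from the marginal of $O/\omega$ and inspect its scheme. By Lemma 3, the point $(z,e)$ is obtained with probability at least
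$$\frac{O(z,e)}{2\omega}\ge4\,O(z,e).$$
Discard offers so that it is selected with probability exactly $4\,O(z,e)$. With probability $1-4\omega$ nothing is selected, and we continue.

**Step 2.** List the bulk values of positive mass as $z_1,\dots,z_m$, with masses $w_1,\dots,w_m$. Put
$$W_i=w_i+\dots+w_m+2\rho,\qquad W_{m+1}=2\rho .$$
Inspect their schemes in order, stopping at the first acceptance. On reaching $z_i$, accept each $e$ with probability exactly $P(z_i,e)/W_i$. Lemma 4 permits this, because $W_i\ge w_i+2\rho$.

Given that we reach $z_i$, we pass it with probability $1-w_i/W_i=W_{i+1}/W_i$. We therefore reach it with probability $W_i/W_1$. So this procedure accepts each bulk point with probability $P(z,e)/(w+2\rho)$, and it fails with probability
$$\frac{2\rho}{w+2\rho}\le4\rho\le4\delta .$$
The procedure is independent of Step 1. The probability that Step 1 selects nothing and Step 2 accepts a point is thus at least
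$$(1-4\omega)(1-4\delta)\ \ge\ 1-4\omega-4\delta\ \ge\ 0.$$
Using one more independent coin, keep the accepted point with total probability exactly $1-4\omega-4\delta$. When kept, it has law $B/w$.

**Step 3.** With the remaining probability $4\delta$, select a point with law $D_{st}/\delta$. All such points are on offer.

Given $(\sigma,\tau)=(s,t)$, the selected point has law
$$4\,O_{\bar s\bar t}+4\,D_{st}+(1-4\omega_{\bar s\bar t}-4\delta_{st})\,\frac Bw .$$
Since $1-\sum_{s,t}(\omega_{st}+\delta_{st})=w$, the average of these four laws is $P$.

Append the finitely many auxiliary coins to $\gamma$, and let $X_U$ be the selected point. It is a function of $(\alpha,\beta,\gamma)$. Its outcome is always offered by the scheme indexed by $Z$, which is the statement of (2). ∎

### 5.3 Choosing the Pair

It remains to find the four sets in (3). The argument adapts the forest proof of Bondy's theorem on induced subsets [15].

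*Proof of Proposition 3.* Number the pairs. An *$i$-line* is a set of points obtained by fixing all variables outside the $i$-th pair and letting that pair vary. Let $\rho_i$ be the largest residual of the restriction of $P$ to an $i$-line.

Set aside eleven pairs with the largest values of $\rho_i$, breaking ties arbitrarily, and relabel them $1,\dots,11$. (If there are fewer than twelve pairs, there is nothing to prove.) Let $\{a,b\}$ be any other pair, say the $j$-th, and put $\rho=\rho_j$. Every $P(z,\cdot)$ has residual at most $\rho$, by definition. We will verify (3).

For each $i\le11$, choose an $i$-line $L_i$ with residual $\rho_i\ge\rho$. The outcome $(X_a,X_b)$ is constant on $L_i$. Deleting these two coordinates therefore maps $L_i$ bijectively onto a set $\ell_i$ of values of $Z$. The members of $\ell_i$ differ from one another only in the $i$-th pair.

Form the bipartite graph that joins each index $i\le11$ to the members of $\ell_i$. This graph is a forest. To see this, follow a cycle through an index $i$. The value of the $i$-th pair changes on passing through $i$, and is unchanged on passing through any other index. It therefore cannot return to its initial value.

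Root each tree at a value of $Z$, and let $T_i$ be $\ell_i$ with the parent of $i$ removed. The eleven sets $T_i$ are disjoint, since each vertex has at most one parent.

For $z\in T_i$, designate the outcome $e_z$ for which $(z,e_z)\in L_i$. The designated points comprise all of $L_i$ except one point, so their mass is at least $\rho_i\ge\rho$.

At most seven disjoint events can each have probability greater than $1/8$. Hence at least four of the $T_i$ satisfy $P(Z\in T_i)\le1/8$, and Lemma 5 applies. ∎

## 6 Deriving the Covering Theorems

### 6.1 The Saturated Class

*Proof of Theorem 1.* Part 1 follows from Proposition 2.

For part 2, put $U=V\setminus\{c,d\}$. By Proposition 3, it suffices to show that $\mathfrak H_{ab}$ realizes $P$ whenever $\{a,b\}$ is decodable for the marginal of $P$ on $X_U$.

Use the variables $\alpha,\beta,\gamma$ of Definition 5. Each node of $R$ sees all three and outputs its coordinate of $X_U$. The nodes $a$ and $b$ apply $f_a$ and $f_b$. The node $c$ sees $(Z,X_a)$ and recovers $X_b$ using $g_b$. Similarly, $d$ recovers $X_a$ using $g_a$. So both $c$ and $d$ know $X_U$.

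Finally, append to $\alpha$ an independent sample from $P(X_c,X_d\mid X_U=x)$ for each $x$ of positive probability. The nodes $c$ and $d$ output their coordinates of the sample indexed by $X_U$. The resulting law is $P$.

For $n\ge26$ we can take $N=12$. Every distribution is then realized by an mDAG strictly below the saturated class. ∎

The same twelve rivals work if the latent nodes are quantum systems, since quantum models include the classical ones and the rivals remain unsaturated. For the latter claim, suppose that the uniform distribution in Proposition 2 had a quantum realization. Discard the systems sent to $R$, and let $a,b,c,d$ measure as though all their visible parents were $0$. Treating $c$ and $d$ as one party, the indicators $I_1,I_2,I_3$ would give the W distribution in the Triangle scenario with quantum sources. This is impossible by Ref. [16].

### 6.2 The Forest

*Proof of Theorem 2.* Let $U$ be the set of the 24 non-leaf nodes of $\mathfrak F$, paired according to the tree they belong to. Fix $j$, and write $a,b,a',a'',b',b''$ for the nodes of the $j$-th tree. The edges of $\mathfrak K_j$ are:

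- the edges of $\mathfrak F$ into the leaves of the other eleven trees;
- an edge from every node of $U\setminus\{a,b\}$ to each of $a',a'',b',b''$;
- the edges $a\to b''$ and $b\to a''$.

Its non-singleton facets are
$$U\cup\{a',a'',b''\},\qquad U\cup\{b',a'',b''\},\qquad U\cup\{a',b'\},$$
with latent variables $\alpha$, $\beta$ and $\gamma$. All twelve rivals and $\mathfrak F$ are consistent with an ordering that lists the roots of $\mathfrak F$, then the rest of $U$, and then the leaves.

A distribution realizable by $\mathfrak F$ is specified by its marginal on $X_U$ and, for each leaf, a conditional distribution given its parent. By Proposition 3, one of the twelve pairs is decodable for this marginal. In the corresponding $\mathfrak K_j$, the nodes of $U$ see $\alpha,\beta,\gamma$ and generate $X_U$. The leaves $a',a'',b',b''$ recover the values of their parents in $\mathfrak F$ using $f_a,g_a,f_b,g_b$, respectively. The other leaves see their parents directly. Every leaf then samples from its conditional distribution using private randomness. This realizes the given distribution.

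To see that $\mathfrak K_j$ does not dominate $\mathfrak F$, set all variables outside the $j$-th tree to $0$. Let $(X_a,X_b)$ be uniform on $\{10,01,00\}$, and let each leaf copy its parent. This distribution is realizable by $\mathfrak F$.

Suppose that $\mathfrak K_j$ realized it. Define $I_1,I_2,I_3$ as in Proposition 2, with $a',b',b'',a''$ in the roles of $a,b,c,d$. The three values of $(X_a,X_b)$ give the three unit vectors. Lemma 1 would then hold with $q_1=q_2=q_3=1/3$, which contradicts (1). ∎

## 7 Dispensable mDAGs Are Ubiquitous

The saturated class is not the only dispensable one.

**Corollary 2 (Saturated ancestral sets).** Suppose that $\mathfrak G_S$ is saturated and $|S|\ge26$. Suppose also that no edge enters $S$ from outside, and that no facet meets both $S$ and its complement. Then $\mathfrak G$ is dispensable.

*Proof.* The distributions realizable by $\mathfrak G$ are the products $P(X_S)K(X_{V\setminus S}\mid X_S)$, where the first factor is realizable by $\mathfrak G_S$. The kernel $K$ ranges independently over a set that does not depend on $\mathfrak G_S$. Replacing $\mathfrak G_S$ by each of the twelve rivals therefore gives twelve strictly lower mDAGs, which together realize all these distributions. ∎

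Distinct mDAGs without directed edges are inequivalent [6, Prop. 6.8]. Placing them on $V\setminus S$ gives a different dispensable class for every simplicial complex on $n-26$ nodes.

If we count mDAGs instead of classes, the saturated class alone eventually accounts for almost all of them. Small cases do not suggest this. On four ordered nodes, Ref. [1] finds 2134 saturated mDAGs out of 7296, with three further cases undecided.

**Theorem 3 (Almost every mDAG is saturated).** Among the mDAGs on $n$ nodes consistent with a fixed nodal ordering, the fraction that are saturated tends to one as $n\to\infty$.

The proof is in Appendix A. Together with Theorem 1, it shows that almost every such mDAG is dispensable in the sense of Definition 3.

## 8 Conclusion

The observational partial order compares causal structures two at a time. We have shown that such comparisons do not reveal which structures data can select. A class can lie strictly above twelve others and yet contain no distribution that escapes all twelve. The existence of faithful distributions therefore has no general analogue once inequality constraints are taken into account. In particular, minimality with respect to the full observational order cannot be justified by saying that it errs only for fine-tuned parameters.

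Two questions remain open. The first is the least number of nodes for which the saturated class is dispensable. By Proposition 1 and Theorem 1 it lies between 4 and 26, and we do not expect 26 to be sharp.

The second concerns a fixed nodal ordering. Theorem 2 shows that in this setting a class can fail ever to be the *unique* minimal explanation. We do not know whether it can fail ever to be a minimal explanation at all, when the rivals must respect the same ordering.

## Appendix A: Proof That Almost Every mDAG Is Saturated

We use a sufficient condition for saturation in the spirit of the edge-adding rule of Ref. [8].

**Lemma 6 (Removing a node).** Let $v\in S$. If $S\setminus\mathrm{ch}(v)$ is a face and $\mathfrak G_{S\setminus\{v\}}$ is saturated, then $\mathfrak G_S$ is saturated.

*Proof.* Let a latent variable shared by $S\setminus\mathrm{ch}(v)$ carry a sample of $X_v$, which $v$ outputs. Every node of $S$ learns this value, either from that latent variable or as a child of $v$. For each value $x$ of positive probability, append to the latent variables an independent realization of $P(X_{S\setminus\{v\}}\mid X_v=x)$. The remaining nodes use the realization indexed by $X_v$. ∎

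*Proof of Theorem 3.* Let $V=\{1,\dots,n\}$. In a uniformly random mDAG consistent with this ordering, each forward edge is present independently with probability $1/2$. The simplicial complex is uniform and independent of the edges. We write "w.h.p." for "with probability tending to one".

*The complex.* Taking minimal non-faces is a bijection from simplicial complexes to antichains whose members all have size at least two. By a theorem of Sapozhenko, all but a vanishing fraction of the antichains of subsets of $V$ contain only sets of size between $\lfloor n/2\rfloor-1$ and $\lceil n/2\rceil+1$ (see [17, Thm. 1.7]). So w.h.p. every set of size at most $n/2-2$ is a face.

Call $v$ *removable* from $S$ if $|S\setminus\mathrm{ch}(v)|\le n/2-2$. A removable node stays removable when other nodes leave $S$. The mDAG induced on a face is saturated. By Lemma 6, it therefore suffices to show that w.h.p. successive removals leave at most $n/2-2$ nodes.

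*The first $L$ nodes.* Let $L=\lfloor\sqrt n/10\rfloor$. For $v\le L$, put
$$\xi_v=\#\{x>L:\ x\notin\mathrm{ch}(v)\}-\frac{n-L}2 .$$
These variables are independent. By the central limit theorem, $\Pr(\xi_v\le tL)\to\Phi(t/5)$ uniformly in $t$, where $\Phi$ is the standard normal distribution function.

If $\xi_v\le-L$, then $|V\setminus\mathrm{ch}(v)|\le(n-L)/2$, so $v$ is removable for large $n$. Remove all such nodes, and let $J$ be what remains of $\{1,\dots,L\}$.

Each node belongs to $J$ independently, with probability tending to $\Phi(0.2)<0.58$. The edges within $\{1,\dots,L\}$ are independent of $J$. For fixed $v\le L$, the number $|J\setminus\mathrm{ch}(v)|$ is therefore a sum of $L$ independent indicators. For large $n$ its mean is at most
$$0.58\Big(v+\frac{L-v}2\Big)=0.29\,(L+v).$$
Hoeffding's inequality and a union bound show that w.h.p.
$$|J\setminus\mathrm{ch}(v)|\le0.3\,(L+v)-2\qquad\text{for all }v\le L.$$
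On this event, every $v\in J$ satisfying
$$\xi_v\le0.2L-0.3v\tag{4}$$
has become removable. Remove these nodes as well.

The nodes removed earlier also satisfy (4), so the removed set consists exactly of the $v\le L$ that satisfy (4). By independence, its size is w.h.p. $(\kappa+o(1))L$, where
$$\kappa=\int_0^1\Phi(0.04-0.06x)\,dx>\frac12 .$$
Let the *lead* $\Delta$ be the number of examined nodes that have been removed, minus the number that have been kept. We have shown that there is a constant $\eta>0$ such that w.h.p. $\Delta\ge2\eta\sqrt n$ at this point.

*The remaining nodes.* Examine $v=L+1,\dots,n$ in order, and remove $v$ if it is removable. When $v$ is examined, $(v-1-\Delta)/2$ earlier nodes have been kept. The number $Y$ of later nodes that are not children of $v$ has law $\mathrm{Bin}(n-v,1/2)$, independently of all previous decisions. The node $v$ is removable exactly when
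$$\frac{v-1-\Delta}2+1+Y\le\frac n2-2,\qquad\text{that is,}\qquad Y-\frac{n-v}2\le\frac{\Delta-5}2 .$$
While $\Delta\ge\eta\sqrt n$, this has probability at least $1/2+\eta'$, for a constant $\eta'>0$ and all large $n$. Indeed, it is certain if $n-v\le\eta\sqrt n-5$. Otherwise the central limit theorem gives a probability of at least $\Phi(\eta)-o(1)$.

Until it first falls below $\eta\sqrt n$, the lead thus stochastically dominates a $\pm1$ random walk with constant positive drift. Such a walk ever falls $\eta\sqrt n$ below its starting point with probability $e^{-\Omega(\sqrt n)}$. So w.h.p. the final lead is at least $\eta\sqrt n$, and the number of nodes left is $(n-\Delta)/2\le n/2-2$. ∎
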